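# Stability (over time) without Initialization: Support Turnover Allows Causal Sparse Reconstruction from $(1+\eta)S$ Fixed Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known stability guarantees for modified-CS start from an accurate first frame. They also assume a restricted isometry property (RIP), which costs order $S\log(m/S)$ measurements for $S$-sparse signals of length $m$. We remove both requirements when the support keeps turning over.

Suppose that at most $S_a\le S/\mathrm{polylog}(m)$ indices enter or leave per frame, and that all but a small multiple of $S/\log m$ indices are replaced within $O(S/S_a)$ frames. Indices that leave and soon return are counted in $S$. The nonzero values may vary arbitrarily within a polynomial dynamic range, provided all but a few exceed the per-coordinate noise level by a polylogarithmic factor. Then one Gaussian matrix with $(1+\eta)S$ rows, independent of the signal and noise and used at every time, suffices. After a start-up period, a causal polynomial-time algorithm reconstructs each frame to within a constant multiple of the noise bound, with a small failure probability that does not grow with time. Without turnover, at the same noise level, every algorithm needs $\Omega(S\log(m/S)/\log\log m)$ rows. We also prove a worst-case guarantee for approximate support recovery under turnover, which needs only a weakened RIP and covers explicit incoherent matrices.

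## I. Introduction

Recursive sparse reconstruction aims to recover a time sequence of sparse signals from fewer measurements per frame than compressive sensing (CS) of each frame would need. Modified-CS [2] does so by leaving the previous support estimate unpenalized. Vaswani [1] proved that its support errors and reconstruction errors stay bounded over time, even if the support changes in every frame. Zhan and Vaswani [3] extended this to general signal values.

Both results assume an RIP of order $S+O(S_a)$. This forces $n=\Omega(S\log(m/S))$ measurements [13, Ch. 10], the same order as simple CS. Both also assume an accurate first frame, as does the problem formulation in the review [4]. The guarantees therefore say nothing once track is lost, for example after a scene change or a burst of noise.

We ask whether a single matrix with barely more than $S$ rows can both acquire and keep track of the signal. For a constant signal the answer is no, because repeated frames add nothing. We show that the answer is yes when the support keeps being renewed, as it does in the generative model of [1].

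The reason is that an entering coefficient was zero in the preceding frames. Any set of entering coefficients therefore forms a triangular pattern in time, and this forces a large effective rank whatever their values are. We give algorithms that stop only when the undetected part of the signal has small effective rank. They must then have detected nearly every index that entered or left.

Rank is known to help in joint sparse recovery, where all frames share one support. Our selection rule is a regularized form of the rank-aware pursuit of Davies and Eldar [6]. Blanchard and Davies [7] showed that rank reduces the logarithmic factor for such pursuits with noiseless Gaussian measurements. Related subspace methods are in [8], and log-determinant rank proxies are discussed in [9]. In these works, rank is a hypothesis on the signal values. We derive it from the motion of the support, for every subset of coordinates at once, in a form that survives noise.

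Kim, Lee and Ye [10] track a changing support by a subspace method, using several snapshots at each time and a correct initial support. Mansour and Saab [5] showed that one frame needs only $O(S+s\log(m/s))$ Gaussian measurements if a support estimate with $s$ errors is given. Our Lemma 2 is a variant of their result. Our main task is to produce such an estimate with no prior information.

Sec. II gives the signal model. Sec. III contains the main stability result, Sec. IV the worst-case result, and Sec. V the converse. The longer proofs are in the Appendix.

### A. Notation and Problem Definition

We observe
$$y_t=Ax_t+w_t,\qquad \|w_t\|\le\epsilon,\qquad t=0,1,2,\dots \tag{1}$$
The $n\times m$ matrix $A$, with columns $a_j$, is the same at all times, including $t=0$. We call it *Gaussian* if its entries are independent $\mathcal N(0,1/n)$. The support of $x_t$ is $N_t$. For an estimate $\hat N_t$, the *misses* are $N_t\setminus\hat N_t$ and the *extras* are $\hat N_t\setminus N_t$.

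The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and a prime denotes transpose. $A_T$ consists of the columns indexed by $T$, and $P_T^\perp$ projects orthogonally to their span. $X[T]$ is the matrix $X$ with its rows outside $T$ set to zero. Logarithms are natural.

Modified-CS with known set $T$ solves
$$\min_\beta\|\beta_{T^c}\|_1\quad\text{s.t.}\quad\|y_t-A\beta\|\le\epsilon. \tag{2}$$
"Polynomial time" means polynomially many real operations and solutions of (2). The algorithms know the model parameters.

### B. Overview of Results

In this overview, the support turns over in $L=O(S/S_a)$ frames and the dynamic range is polynomial in $m$.

1. **Optimal number of measurements (Theorem 1).** Let $A$ be Gaussian and independent of the signal and noise, with $n\ge(1+\eta)S$ for a fixed $\eta$. Under the conditions in the abstract, each frame $t\ge2L$ is recovered with error at most $10\epsilon/\eta$ with high probability.
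2. **Worst-case support stability (Theorem 2).** Suppose each submatrix of $O(S)$ columns has few singular values far from one. Under similar signal conditions, all but a small fraction of the support is found at all $t\ge L$, for all sequences and all bounded noise. If returns are rare, the extras are also few after a delay $L$. Gaussian matrices qualify with $O(S)$ rows, and matrices of coherence $O(n^{-1/2})$ with $O(SS_a\log^2m)$ rows.
3. **Converse (Theorem 3).** At the noise level of Theorem 1, no algorithm can do without turnover when $S\le m^{1-c}$.

## II. Signal Model for Studying Stability

Define
$$U_t:=N_{t-L}\cup\dots\cup N_t,\qquad \bar N_t:=U_t\cap U_{t+L}.$$
Thus $\bar N_t$ consists of $N_t$ and the indices that are absent at time $t$ but present within $L$ frames on both sides.

**Signal Model 1.** The parameters are integers $1\le S_a\le S\le m$, $L\ge1$ and $0\le S_b,S_c\le S$, and reals $0<r\le M$.

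1. *(slow change)* $|N_t|\le S$, $|N_t\setminus N_{t-1}|\le S_a$ and $|N_{t-1}\setminus N_t|\le S_a$.
2. *(magnitudes)* $\|x_t\|_\infty\le M$, and at most $S_b$ nonzero entries of $x_t$ have magnitude below $r$.
3. *(turnover)* $|N_t\cap N_{t-L}|\le S_c$.
4. *(returns)* $|\bar N_t|\le S$.

Put $K:=S+LS_a$ and $\kappa:=K/S$. Since $|U_t|\le K$, item 4 can always be met by replacing $S$ with $K$.

No relation between the values of successive frames is assumed. Appendix G shows that, when $S\le m^{1-c}$, the generative model of [1] satisfies the assumptions on any given window with probability tending to one, with $\kappa=O(\log\log m)$.

**Definition 1 (block).** A *block with change bound $g>0$* is a list of times $\tau_0\le\dots\le\tau_W$ such that, from each to the next, the support gains at most $g$ and loses at most $g$ indices. Its matrices $X,E,Y$ have columns $x_{\tau_j},w_{\tau_j},y_{\tau_j}$, each divided by $r\sqrt g$. Thus $Y=AX+E$. For a set $T$, let
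$$Z_T:=P_T^\perp Y,\qquad Q_T:=Z_T(I+Z_T'Z_T)^{-1}Z_T'.$$

**Definition 2.** The *log-volume* and the *effective rank* of a matrix $Z$ are
$$\Psi(Z):=\log\det(I+Z'Z),\qquad\rho(Z):=\operatorname{tr}\big[Z'Z(I+Z'Z)^{-1}\big].$$
Note that $0\preceq Q_T\preceq I$ and $\operatorname{tr}Q_T=\rho(Z_T)$.

**Proposition 1 (simple facts).** Let $F$ be either $\Psi$ or $\rho$.

1. If $Z'Z\preceq c_1Z_1'Z_1+c_2Z_2'Z_2$ with $c_1,c_2\ge1$, then $F(Z)\le c_1F(Z_1)+c_2F(Z_2)$. In particular, $F(Z_1+Z_2)\le2F(Z_1)+2F(Z_2)$.
2. $\rho(Z)\le\operatorname{rank}Z$, $\ \rho(Z)\le\Psi(Z)\le\|Z\|_F^2$, and $\Psi(Z)\le\rho(Z)\big(1+\log(1+\|Z\|^2)\big)$.
3. Suppose at most $v$ eigenvalues of $B'B$ are below $\alpha\in(0,1]$. Then $F(H)\le F(BH)/\alpha+F(H_0)$ for some $H_0$ of rank at most $v$ with $\|H_0\|\le\|H\|$.
4. Under the same hypothesis, if $Z=BH+E$ and $Q=Z(I+Z'Z)^{-1}Z'$, then $\operatorname{tr}(B'QB)\ge\alpha\big(\rho(Z)-v-\|E\|_F^2\big)$.
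5. Suppose at most $v$ eigenvalues of $B'B$ exceed 2. Then $F(BH)\le2F(H)+F(H_0)$ for some $H_0$ of rank at most $v$ with $\|H_0\|\le\|BH\|$.

The proof is in Appendix A. The next lemma underlies both stability results.

**Lemma 1 (support change creates volume).** Assume item 2 of Signal Model 1. For every block and every index set $R$,
$$|R\cap(N_{\tau_0}\triangle N_{\tau_W})|\le3g\,\Psi(X[R])+2WS_b.$$

*Proof:* Consider the indices in $R\cap(N_{\tau_W}\setminus N_{\tau_0})$. For $j\ge1$, let $c_j$ count those whose first nonzero sample occurs at $\tau_j$ and has magnitude at least $r$. Then $c_j\le g$, and at most $WS_b$ of the indices are left uncounted.

Stack $X[R]$ on top of the identity matrix. The Gram determinant of the resulting columns is $e^{\Psi(X[R])}$. It equals the product of the squared distances from each column to the span of the earlier ones. The columns before column $j$ vanish on the $c_j$ counted rows and on row $j$ of the identity. So the $j$-th squared distance is at least $1+c_j/g$, and column $0$ contributes a factor of at least 1.

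Since $\log(1+u)\ge2u/3$ on $[0,1]$, we get $\sum_jc_j\le\frac32g\,\Psi(X[R])$. Reversing time gives the same bound for $R\cap(N_{\tau_0}\setminus N_{\tau_W})$. ∎

## III. Stability of Self-Starting Modified-CS

By turnover, nearly every index of $N_{t-L}$ entered during $[t-2L,t-L]$ and leaves during $[t-L,t]$. We detect the indices that move in each interval and intersect the two lists. Modified-CS then carries this estimate forward to the present. Each interval is cut into short blocks so that no block has more than $(1+\eta/2)S$ active indices.

Fix $\eta,\delta\in(0,1]$. With $C$ a large absolute constant, set
$$\Lambda:=\log\frac{mM}{r\delta},\qquad W:=\big\lceil C\kappa(\Lambda/\eta)^3\big\rceil,\qquad n_b:=\lceil4\kappa/\eta\rceil,\qquad g:=\frac{\eta S}{2W}. \tag{3}$$

**Algorithm 1 (Self-starting modified-CS).** At time $t\ge2L$, do the following.

1. *Sample.* Let $\tau_j=t-2L+\lfloor jL/(n_bW)\rfloor$. For $b=1,\dots,2n_b$, block $b$ consists of $\tau_{(b-1)W},\dots,\tau_{bW}$, scaled using $g$.
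2. *Detect.* In each block, start with $T=\emptyset$. While $\rho(Z_T)>\rho_0:=5\cdot10^5\Lambda$, add an index $j\notin T$ maximizing $a_j'Q_Ta_j$. Call the result $T_b$.
3. *Intersect.* Set $T=\big(\bigcup_{b\le n_b}T_b\big)\cap\big(\bigcup_{b>n_b}T_b\big)$.
4. *Track.* For $\tau=t-L,\dots,t$, solve (2) with $y_\tau$ and $T$ to get $\hat x_\tau$. Then set $T=\hat N_\tau:=\{i:|\hat x_{\tau,i}|>r/2\}$.

Output $\hat x_t$ and $\hat N_t$.

### A. Stability result

The sets $T$ depend on $A$, so we need an error bound that is uniform over them. Define
$$\sigma(V,s):=\min\{\|Ah\|:\ \|h\|=1,\ \|h_{V^c}\|_1\le2\sqrt s\}.$$

**Lemma 2 (modified-CS error bound).**

1. If $N_t\subseteq V$, $|N_t\setminus T|\le s$ and $|T\setminus V|\le s$, then every solution of (2) is within $2\epsilon/\sigma(V,s)$ of $x_t$. (The bound is vacuous if $\sigma(V,s)=0$.)
2. Let $A$ be Gaussian and $V$ fixed. If $n\ge\max\{(1+\eta)|V|,\,50/\eta\}$ and $s\le\eta^2n/(3200\log2m)$, then $\sigma(V,s)\ge\eta/5$ with probability at least $1-e^{-\eta^2n/5000}$.

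**Lemma 3 (detection condition).** Let $Y=AX+E$, where $A$ is Gaussian, $X$ and $E$ are fixed matrices with $p$ columns, and $X=X[U]$. Let $u\ge\log2m$. Assume
$$\|E\|_F^2\le4u,\qquad n-|U|\ge\max\{5000p,\ \eta n/4\}.$$
With probability at least $1-5m^2e^{-u}$, the detection step with stopping level $\rho_0=10^5u$ returns a set $T$ satisfying
$$T\subseteq U,\qquad\rho(X[T^c])\le11\rho_0/\eta.$$

Lemma 3 assumes nothing about the rank or conditioning of $X$. The two lemmas are proved in Appendices B and C.

**Theorem 1 (Stability without initialization).** There is an absolute constant $C$ for which the following holds. Fix $t\ge2L$. Let the signal and noise be fixed sequences satisfying (1) and Signal Model 1 on the frames $t-2L,\dots,t$. Let $A$ be Gaussian. If

1. *(number of measurements)* $n\ge(1+\eta)S$,
2. *(change rate, small entries)* $S_a\le\eta S/(CW)$ and $S_b\le S/W^2$,
3. *(turnover)* $S_c\le\eta^2S/(C\log m)$,
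4. *(noise level)* $r\ge W\epsilon/\sqrt{\eta S}$,

then Algorithm 1 runs in polynomial time and, with probability at least $1-\delta$,

1. $\|x_t-\hat x_t\|\le10\epsilon/\eta$,
2. $|N_t\setminus\hat N_t|\le S_b+S_e$ and $|\hat N_t\setminus N_t|\le S_e$, where $S_e:=400\epsilon^2/(\eta r)^2$.

*Proof outline:* By Lemma 3, the detection step makes no false additions and leaves a remainder of small effective rank. By Lemma 1, the remainder contains few moving indices. Turnover then makes the intersection an accurate estimate of $N_{t-L}$, and Lemma 2 propagates this accuracy by induction. Appendix D gives the full proof.

### B. Discussion

Take $\eta$ and $\kappa$ constant and $M/(r\delta)\le m^{O(1)}$. Then $W=O(\log^3m)$, so order $S/\log^3m$ support changes per frame are allowed. The magnitude requirement is $r\gtrsim\epsilon\log^3m/\sqrt S$, whereas Theorem 1 of [1] needs $r\ge8.79\epsilon$. If $r>20\epsilon/\eta$, there are no extras and only entries below $r$ can be missed. If $\epsilon=0$, reconstruction is exact.

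The leading constant in $n$ is optimal. Suppose $\epsilon=0$, $M>r$, and $x_t$ has $S$ nonzero values drawn uniformly from $[r,M]$, independently of each other and of the past. If $n<S$, exact recovery has probability zero even when the support is known.

Nothing is assumed about the frames before $t-2L$. Hence the guarantee resumes after any disturbance, once $2L+1$ conforming frames have been seen. This also handles unbounded noise, which Remark 1 of [1] sets aside. If $w_t\sim\mathcal N(0,\varsigma^2I)$ independently of $A$, take $\epsilon=2\varsigma\sqrt n$. The failure probability is then at most $\delta+(2L+1)e^{-n/2}$ at every $t\ge2L$.

### C. Limitations

The probability in Theorem 1 refers to each time separately. It bounds the expected fraction of bad frames over any horizon, but does not exclude bad frames forever. The algorithm stores $2L+1$ observations. The constants are large, so the result is asymptotic in nature. Finally, $A$ must be Gaussian and independent of the signal and noise. The next section addresses the first and last of these points for support recovery.

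## IV. Worst-Case Stability with Add-LS-Del

**Definition 3 (restricted isometry defect).** Let $\nu_q(A)$ be the largest number of eigenvalues of $A_J'A_J$ outside $[1/2,3/2]$, over all $|J|\le q$.

The RIP condition $\delta_q\le1/2$ says that $\nu_q=0$. We allow $\nu_q$ to be large, as long as it is small compared with the rank that turnover creates.

False additions can now occur, so we alternate additions, least squares (LS) and deletions, as in [1], [11], [12]. Thresholding the LS estimate is unreliable here, since its error can be huge in the exceptional directions. We instead delete a set of rows whose *joint* log-volume is small. Each exceptional direction then costs only a logarithm.

**Algorithm 2 (Log-volume Add-LS-Del).** The input is $Y$ and parameters $K,\nu,\theta,\Gamma$. Append the rows $I_m/\Gamma$ to $A$ and $m$ zero rows to $Y$. Set $\ell=9\log\Gamma$, $\rho_0=15\nu\ell$ and $T=\emptyset$.

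1. *Additions.* While $|T|<200K$, add an index $j\notin T$ maximizing $a_j'Q_Ta_j$.
2. *LS.* Let $\hat X$ equal $A_T^\dagger Y$ on the rows $T$ and zero elsewhere. Put $k=\rho(Z_T)$ and $G=(I+Z_T'Z_T)^{-1/2}$. If $k\le\rho_0$, go to step 4.
3. *Deletions.* Remove from $T$ a set $J\subseteq T$ minimizing $\Psi(\hat X[J]G)-k|J|/(10K)$. Return to step 1.
4. *Final deletions.* Output $T\setminus J$, where $J\subseteq T$ minimizes $\Psi(\hat X[J])-5\ell\rho_0|J|/(\theta K)$.

A function $J\mapsto\log\det(I+\sum_{j\in J}v_jv_j')$ is submodular, since its increments decrease as $J$ grows. Both minimizations therefore take polynomial time [16].

### A. Stability result

**Lemma 4 (worst-case detection condition).** Let $\Gamma\ge m\ge201K$, $\theta\in(0,1]$, $\max_j\|a_j\|^2\le3/2$ and $\max\{1,\nu_{201K}(A)\}\le\nu\le m$. Let $Y=AX+E$ with $X=X[U]$, $|U|\le K$, $\|X\|_F\le\Gamma$ and $\|E\|_F^2\le\nu$. Then Algorithm 2 stops in time polynomial in the dimensions and $\log\Gamma$. Its output $T_*$ satisfies
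$$|T_*\setminus U|\le\theta K,\qquad\Psi(X[T_*^c])\le450\,\nu\ell^2/\theta.$$

The proof is in Appendix E. To apply the lemma, fix $\theta\in(0,1]$ and, for this section, set
$$\Gamma=mM/r,\qquad W=\big\lceil C\nu(\log\Gamma)^2/\theta^2\big\rceil,\qquad g=2K/W.$$
Let $T_t$ be the output of Algorithm 2 on the block $\tau_j=t-L+\lfloor jL/W\rfloor$, $0\le j\le W$.

**Theorem 2 (Worst-case stability).** There is an absolute constant $C$ for which the following holds. Assume (1) and items 1–3 of Signal Model 1. The signal and noise may depend on $A$. If

1. *(measurement matrix)* $m\ge201K$, $\max_j\|a_j\|^2\le3/2$ and $\nu\ge\max\{1,\nu_{201K}(A)\}$,
2. *(change rate, small entries, turnover)* $WS_a\le K$ and $S_c+2WS_b\le\theta K/2$,
3. *(noise level)* $r\ge W\epsilon/\sqrt{\nu K}$,

then, at all $t\ge L$,

1. $|(N_{t-L}\cup N_t)\setminus T_t|\le\theta K$ and $|T_t\setminus U_t|\le\theta K$,
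2. the delayed estimate $T_t\cap T_{t+L}$ misses at most $2\theta K$ indices of $N_t$ and has at most $2\theta K$ indices outside $\bar N_t$,
3. modified-CS with $T=T_t$ has error at most $2\epsilon/\sigma(U_t,\theta K)$.

*Proof:* Between consecutive samples there are at most $(L/W+1)S_a\le g$ additions, and likewise removals. Also $\nu\le W\le K\le m$. The block matrices satisfy
$$\|E\|_F^2\le\frac{W^2\epsilon^2}{Kr^2}\le\nu,\qquad\|X\|_F\le\frac{WM}{r}\le\Gamma.$$
Lemma 4 with $U=U_t$ gives $|T_t\setminus U_t|\le\theta K$. Lemma 1 with $R=T_t^c$, together with turnover, gives
$$|(N_{t-L}\cup N_t)\setminus T_t|\le S_c+2WS_b+\frac{2700\,K\nu\ell^2}{\theta W}\le\theta K$$
for large $C$. The second claim follows from the first at times $t$ and $t+L$. The third follows from Lemma 2. ∎

**Corollary 1 (Gaussian matrices).** Let $A$ be Gaussian with $m\ge201K$ and $n\ge C'(K+\log m)$, for a large absolute constant $C'$. With probability at least $1-1/m$, condition 1 of Theorem 2 holds with $\nu=\log m$. Suppose also that the supports are fixed in advance and $\theta\le1/\log2m$. Then, for each $t$, the bound in conclusion 3 is at most $10\epsilon$ outside an event of probability $e^{-n/5000}$. The values and the noise may still depend on $A$.

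*Proof:* Put $q=201K$. By Lemma 5 in Appendix A, the probability that $\nu_q>\log m$ is at most $m^qe^{-n(\log m)/800}\le m^{-5q}$. A column has squared norm above $3/2$ with probability at most $e^{-n/32}$. The last claim is Lemma 2 with $\eta=1$. ∎

**Corollary 2 (incoherent matrices).** Let $A$ have unit-norm columns and coherence $\mu=\max_{i\ne j}|a_i'a_j|$. Assume (1) and items 1–3 of Signal Model 1, with $m\ge201K$, $S_b=0$ and $S_c\le\theta K/2$. There are absolute constants $c,C'>0$ such that the conclusions of Theorem 2 hold whenever
$$\frac{S_a}{K}+\mu^2KS_a\le\frac{c\,\theta^2}{(\log\Gamma)^2},\qquad r\ge\frac{C'\epsilon\log\Gamma}{\theta\sqrt{S_a}}.$$

*Proof:* Since $\|A_J'A_J-I\|_F^2\le|J|^2\mu^2$, we may take $\nu=1+(402K\mu)^2$. The first inequality gives $WS_a\le K$. Hence $W^2/(\nu K)\le W/(\nu S_a)$, and the second inequality gives condition 3. ∎

### B. Discussion

For $\mu=n^{-1/2}$, constant $\kappa$ and $\theta$, and polynomial dynamic range, Corollary 2 allows $S$ of order $n/(S_a\log^2m)$. For a single frame, coherence gives no worst-case guarantee beyond $S\approx\sqrt n$, even for approximate support recovery.

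To see this, take $A=[I\ \ \mathsf H]$, where $\mathsf H$ is a tensor power of the normalized $4\times4$ Sylvester–Hadamard matrix. The $4\times4$ matrix sends $(1,1,0,0)$ to $(1,0,1,0)$ and fixes $(1,1,1,-1)$. For every power of two $S\in[\sqrt n,n]$, tensor products of these vectors give a kernel vector $z$ of $A$ with exactly $2S$ nonzero entries, all $\pm1$. Splitting $z$ in half gives two $S$-sparse signals with disjoint supports and equal measurements.

The same example explains why $\bar N_t$ appears in conclusion 2. Arrange the support of $z$ in a circle, and let $x_t$ be $z$ restricted to a half circle that rotates by one index per frame. Both $x_t$ and $x_t-z$ satisfy items 1–3 with $S_a=1$, $L=S$ and $S_c=0$. They have the same measurements and the same $\bar N_t$, but disjoint supports at all times.

## V. Turnover Is Necessary

The following bound holds for all estimators, regardless of running time. Its proof, in Appendix F, is the usual Fano argument (cf. [17]).

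**Theorem 3 (Converse).** Let $A$ be deterministic or random with $\mathbb E\|A\|_F^2\le m$. Let $\epsilon>0$ and $s=\max\{S_a,S_c\}$. Suppose that, for some $t$, an estimate $\hat N_t$ computed from $A,y_0,\dots,y_t$ satisfies $|\hat N_t\triangle N_t|\le s/2$ with probability at least $3/4$, for every fixed signal and noise obeying (1) and Signal Model 1. Then
$$n\log\Big(1+\frac{8sr^2}{\epsilon^2}\Big)\ge\frac s2\log\frac m{16s}-2.$$

At the noise level allowed in Sec. III-B, $Sr^2/\epsilon^2$ is polylogarithmic in $m$. Dropping turnover means taking $S_c=S$, and this forces
$$n=\Omega\big(S\log(m/S)/\log\log m\big).$$
If instead $n=O(S)$ and $S\le m^{1-c}$, then $\max\{S_a,S_c\}=O(S\log\log m/\log m)$. In this regime, the condition on $S_c$ in Theorem 1 is optimal up to a factor $O(\log\log m)$. The condition on $S_a$ is optimal up to a polylogarithmic factor.

## VI. Conclusions

When the support changes slowly and keeps turning over, a fixed Gaussian matrix with $(1+\eta)S$ rows gives time-invariant error bounds with no initialization, under the conditions of Theorem 1. For $S\le m^{1-c}$, constant signals at the same noise level need order-wise more measurements. For worst-case approximate support recovery, turnover allows the RIP to be replaced by a bound on the number of exceptional eigenvalues. We leave open the best logarithmic factors and the extension to compressible signals.

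## Appendix

### A. Standard tools and proof of Proposition 1

We use the following published results.

- **(T1)** (Rotfel'd; see [14].) If $f$ is increasing and concave on $[0,\infty)$ with $f(0)=0$, then $\operatorname{tr}f(P_1+P_2)\le\operatorname{tr}f(P_1)+\operatorname{tr}f(P_2)$ for $P_1,P_2\succeq0$.
- **(T2)** [15, Lemma 1]. Let $\xi$ be a sum of independent $\chi_1^2$ variables with weights in $[0,1]$, and let $\bar\xi$ be its mean. Each of the events $\xi<\bar\xi-2\sqrt{\bar\xi u}$ and $\xi>\bar\xi+2\sqrt{\bar\xi u}+2u$ has probability at most $e^{-u}$.
- **(T3)** (Gordon; see [13, Ch. 9].) Let $A$ be Gaussian and let $\Omega$ be a set of unit vectors with Gaussian width $\omega$. With probability at least $1-e^{-nu^2/2}$, we have $\inf_{h\in\Omega}\|Ah\|\ge\sqrt{n/(n+1)}-\omega/\sqrt n-u$.
- **(T4)** [13, Ch. 9]. For $q\le n$, all singular values of an $n\times q$ Gaussian matrix are within $\sqrt{q/n}+u$ of 1 with probability at least $1-2e^{-nu^2/2}$.

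**Lemma 5.** Let $B$ be an $n\times q$ Gaussian matrix with $n\ge5000q$. The probability that more than $v$ of its singular values lie outside $[0.9,1.1]$ is at most $e^{-nv/800}$.

*Proof:* By (T4), the set of matrices with all singular values in $[0.95,1.05]$ has probability at least $1/2$. By Mirsky's inequality [14], the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. So the event in the lemma puts $B$ at Frobenius distance at least $d=0.05\sqrt v$ from that set. By the Gaussian isoperimetric inequality, this has probability at most $e^{-nd^2/2}$. ∎

*Proof of Proposition 1:* Both functions have the form $\operatorname{tr}f(Z'Z)$ with $f$ as in (T1). Fact 1 follows from monotonicity of eigenvalues, (T1), and $f(cu)\le cf(u)$ for $c\ge1$. Fact 2 follows from
$$\frac u{1+u}\le\log(1+u)\le u,\qquad\log(1+u)\le\frac u{1+u}\big(1+\log(1+u)\big).$$

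Let $\Pi$ project onto the exceptional eigenvectors of $B'B$. For fact 3, use $I\preceq B'B/\alpha+\Pi$ and take $H_0=\Pi H$. For fact 5, use $B'B\preceq2I+\Pi B'B\Pi$ and take $H_0=B\Pi H$.

For fact 4, let $P$ project onto the range of $B$. Then $BB'\succeq\alpha(P-\Pi_0)$ for a projector $\Pi_0$ of rank at most $v$. We have $\operatorname{tr}Q=\rho(Z)$, $\operatorname{tr}(Q\Pi_0)\le v$, and
$$\operatorname{tr}(Q(I-P))=\|(I-P)E(I+Z'Z)^{-1/2}\|_F^2\le\|E\|_F^2.$$
Combining these gives the claim. ∎

### B. Proof of Lemma 2

Let $h$ be a solution of (2) minus $x_t$. Then $\|Ah\|\le2\epsilon$. Optimality gives
$$\|h_{(T\cup N_t)^c}\|_1\le\|h_{N_t\setminus T}\|_1\le\sqrt s\,\|h\|.$$
Since $V^c\subseteq(T\setminus V)\cup(T\cup N_t)^c$, we get $\|h_{V^c}\|_1\le2\sqrt s\,\|h\|$. This proves the first claim.

The set defining $\sigma(V,s)$ has Gaussian width at most $\sqrt{|V|}+2\sqrt s\sqrt{2\log2m}$. Also $1-(1+\eta)^{-1/2}\ge0.29\eta$ for $\eta\le1$. So (T3) with $u=\eta/50$ gives
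$$\sigma(V,s)\ge0.29\eta-\frac1n-\frac\eta{20}-\frac\eta{50}\ge\frac\eta5.\qquad∎$$

### C. Proof of Lemma 3

We show that, until the algorithm stops, some undetected index of $U$ scores higher than every index outside $U$.

*Step 1: two estimates for a fixed undetected set.* Fix a nonempty $R\subseteq U$. Put $D=U\setminus R$, $k=\rho(Z_D)$ and $n'=n-|D|$. Then $n'\ge\max\{|R|,\,5000p,\,\eta n/4\}$.

Condition on $A_D$. In orthonormal coordinates for the range of $P_D^\perp$, the matrix $B=P_D^\perp A_R$ is $n'\times|R|$ with independent $\mathcal N(0,1/n)$ entries. Let $X_R$ consist of the rows of $X$ in $R$. Choose a deterministic orthogonal matrix $[O_1\ O_2]$ such that $O_1$ spans the column space of $X_R$. Thus $O_1$ has at most $p$ columns. The matrices $B_1=BO_1$ and $B_2=BO_2$ are independent, and
$$Z_D=B_1(O_1'X_R)+P_D^\perp E$$
does not involve $B_2$.

Each of the following statements fails with probability at most $e^{-|R|u}$.

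- (a) At most $v=800u$ eigenvalues of $B_1'B_1$ are below $\alpha=0.81n'/n$. This is Lemma 5 applied to $\sqrt{n/n'}\,B_1$.
- (b) $n\operatorname{tr}(B_2'Q_DB_2)\ge(|R|-p)k-2|R|\sqrt{ku}$. This is (T2), conditionally on $B_1$.

So both hold for all nonempty $R\subseteq U$, except with probability $2\sum_{j\ge1}(me^{-u})^j\le4me^{-u}$. Assume from now on that they do.

*Step 2: some true index has a high score.* Suppose $k>\rho_0$. Then $v+\|E\|_F^2\le0.01k$ and $2\sqrt{ku}\le0.01k$. Fact 4 of Proposition 1, with (a) and (b), gives
$$\begin{aligned}
n\sum_{j\in R}a_j'Q_Da_j&=n\operatorname{tr}(B_1'Q_DB_1)+n\operatorname{tr}(B_2'Q_DB_2)\\
&\ge k\,(0.8n'+0.99|R|-p)\ \ge\ 1.7\,k|R|.
\end{aligned}$$
Hence some $j\in R$ has score at least $1.7k/n$.

*Step 3: false indices have low scores.* Consider an auxiliary run in which the maximization is restricted to $U$. It depends only on $A_U$. It stops at or before $T=U$, because $\rho(Z_U)\le\|E\|_F^2\le\rho_0$.

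At each of its at most $m$ selections, $Q_T$ is independent of $a_j$ for $j\notin U$. By (T2), with $k=\rho(Z_T)>\rho_0$,
$$n\,a_j'Q_Ta_j\le k+2\sqrt{ku}+2u\le1.01k$$
for all these selections and indices, except with probability $m^2e^{-u}$. By Step 2, the actual run then coincides with the auxiliary one. In particular, $T\subseteq U$.

*Step 4: the remainder.* At termination, let $R=U\setminus T$. If $R$ is empty, then $X[T^c]=0$. Otherwise, use (a), facts 1–3 of Proposition 1, and $\alpha\ge\eta/5$:
$$\rho(X[T^c])=\rho(O_1'X_R)\le v+\frac{\rho(Z_T-P_T^\perp E)}\alpha\le800u+\frac5\eta(2\rho_0+8u)\le\frac{11\rho_0}\eta.\qquad∎$$

### D. Proof of Theorem 1

Below, $C_1$ and $C_2$ are absolute constants that do not depend on $C$. Condition 2 and $S_a\ge1$ give $\eta S\ge CW$. For large $C$, it follows that $\kappa\le2n_b\le W\le m$ and $L+1\le K\le m^2$. The running time is therefore polynomial. Put
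$$s:=\frac{\eta^2S}{3200\log2m}.$$

*Detection.* Between consecutive samples, the numbers of additions and of removals are each at most
$$\frac{LS_a}{n_bW}+S_a\le\frac{\eta S}{4W}+\frac{\eta S}{4W}=g.$$
Let $U$ be the union of the sampled supports in one block. Then $|U|\le S+Wg=(1+\eta/2)S$. Hence $n-|U|\ge\eta n/4\ge5000(W+1)$. The block matrices satisfy
$$\|E\|_F^2\le\frac{4W^2\epsilon^2}{\eta Sr^2}\le4,\qquad\|X\|_F^2\le\frac{4W^2M^2}{\eta r^2}\le\frac{m^2M^2}{r^2}.$$

Apply Lemma 3 with $u=5\Lambda$ to every block. The total failure probability is at most $5m^3e^{-5\Lambda}\le\delta/2$. On success, each $T_b$ contains only indices active in its block. Fact 2 of Proposition 1 gives
$$\Psi(X[T_b^c])\le3\Lambda\cdot11\rho_0/\eta\le C_1\Lambda^2/\eta.$$

Say that an index *moves* in a block if it lies in exactly one of the block's two end supports. By Lemma 1, the number of indices that move in some block but are not detected in that block is at most
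$$2n_b\Big(\frac{3gC_1\Lambda^2}\eta+2WS_b\Big)\le\frac{C_2\kappa S\Lambda^2}{\eta W}\le\frac{C_2\eta^2S}{C\Lambda}\le\frac s2.$$

*Intersection.* The set $T$ in step 3 lies in $U_{t-L}\cap U_t=\bar N_{t-L}$. By turnover, all but $2S_c\le s/2$ indices of $N_{t-L}$ lie outside both $N_{t-2L}$ and $N_t$. Each such index moves in some block $b\le n_b$ and in some block $b>n_b$. Therefore $|N_{t-L}\setminus T|\le s$.

*Tracking.* Put $V_{t-L}=\bar N_{t-L}$, and $V_\tau=N_\tau$ for $t-L<\tau\le t$. These sets are deterministic and have size at most $S$. By Lemma 2, $\sigma(V_\tau,s)\ge\eta/5$ for all of them, except with probability
$$m^2e^{-\eta^2n/5000}\le\delta/2.$$
The last inequality uses $\eta^2n\ge C^2\Lambda^3$.

We show by induction that the set $T$ used at time $\tau$ satisfies $|N_\tau\setminus T|\le s$ and $|T\setminus V_\tau|\le s$. We have just proved this for $\tau=t-L$. If it holds at $\tau$, then Lemma 2 gives $\|\hat x_\tau-x_\tau\|\le10\epsilon/\eta$. At most $S_e$ coordinates can then have error $r/2$ or more. So $\hat N_\tau$ has at most $S_b+S_e$ misses and at most $S_e$ extras.

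Relative to $N_{\tau+1}$, each count grows by at most $S_a$. Condition 4 gives $S_e\le400S/(\eta W^2)$. With condition 2, this gives $S_a+S_b+S_e\le s$ for large $C$, which completes the induction. Taking $\tau=t$ proves the theorem. ∎

### E. Proof of Lemma 4

After the rows are appended, $Y=AX+E$ still holds, with the rows $-X/\Gamma$ appended to $E$. Now $\|E\|_F^2\le2\nu$ and $\|a_j\|^2\le2$. For $|V|\le201K$, all but $\nu$ eigenvalues of $A_V'A_V$ lie in $[1/2,2]$, and all are at least $\Gamma^{-2}$.

Since $\|A\|\le\sqrt{2m}\le\Gamma/2$, we have $\|Y\|\le\Gamma^2$ and $\|\hat X\|\le\Gamma^3$. Every matrix to which $\Psi$ is applied below thus has norm at most $\Gamma^4$. For these matrices, fact 2 of Proposition 1 gives $\Psi\le\ell\rho$.

Consider a round that reaches step 3, so that its value of $k$ exceeds $\rho_0$. We show that the round decreases $\Psi(Z_T)$.

*Gain from additions.* The quantity $\rho(Z_T)$ does not increase as $T$ grows, so it is at least $k$ throughout step 1. Let $V=T\cup U$. Then $Z_T-E$ has its columns in the range of $A_V$, and $Q_Ta_j=0$ for $j\in T$. By fact 4,
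$$\sum_{j\in U\setminus T}a_j'Q_Ta_j=\operatorname{tr}(A_V'Q_TA_V)\ge\tfrac12(k-3\nu)\ge0.4k.$$
The selected index $j$ therefore has score at least $0.4k/K$. By the rank-one determinant formula, adding it decreases $\Psi(Z_T)$ by
$$-\log\Big(1-\frac{a_j'Q_Ta_j}{\|P_T^\perp a_j\|^2}\Big)\ge\frac k{5K}.$$

*Cost of deletions.* At step 3, let $\Delta_e=T\setminus U$, so that $|\Delta_e|\ge199K$. Put $\phi(J)=\Psi(\hat X[J]G)$ and $H=(\hat X-X)G$. Then $AH=(E-Z_T)G$, and so $\|AH\|_F^2\le2k+4\nu$. The rows of $H$ and $\hat XG$ agree on $\Delta_e$. Facts 1–3 give
$$\phi(\Delta_e)\le\Psi(H)\le2(2k+4\nu)+\nu\ell\le5k.$$
Comparing the minimizer $J$ with $\Delta_e$ yields
$$0\le\phi(J)\le5k+\frac k{10K}\big(|J|-|\Delta_e|\big).$$
Hence $|J|\ge149K$ and $\phi(J)\le5.1k$.

We have $Z_{T\setminus J}=P_{T\setminus J}^\perp(Z_T+A\hat X[J])$, and the two summands have orthogonal column spaces. So $Z_{T\setminus J}'Z_{T\setminus J}\preceq Z_T'Z_T+\hat X[J]'A'A\hat X[J]$. Using fact 5,
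$$\Psi(Z_{T\setminus J})-\Psi(Z_T)\le\Psi(A\hat X[J]G)\le2\phi(J)+\nu\ell\le11k.$$

*Termination.* Each round makes at least $149K$ additions. So a round that reaches step 3 decreases $\Psi(Z_T)$ by at least $29k-11k>1$. If $Y$ has $p$ columns, then $\Psi(Y)\le p\ell$. Thus there are at most $p\ell$ such rounds.

*Final deletions.* At step 4, facts 1–3 give
$$\rho(\hat X-X)\le\nu+2\rho(E-Z_T)\le9\nu+4\rho_0\le5\rho_0.$$
Thus $\Psi(\hat X-X)\le\Psi_0:=5\ell\rho_0$. Now let $\phi(J)=\Psi(\hat X[J])$ and $\gamma=\Psi_0/(\theta K)$. With $\Delta_e=T\setminus U$, we have $\phi(\Delta_e)\le\Psi_0$.

Comparing the minimizer $J$ with $J\cup\Delta_e$ gives
$$\gamma|\Delta_e\setminus J|\le\phi(J\cup\Delta_e)-\phi(J)\le\Psi_0.$$
This says that $|T_*\setminus U|\le\theta K$. Comparing $J$ with $\Delta_e$ gives $\phi(J)\le\Psi_0+\gamma K\le2\Psi_0/\theta$.

Finally, $X[T_*^c]=(X-\hat X)[T_*^c]+\hat X[J]$. By fact 1,
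$$\Psi(X[T_*^c])\le2\Psi_0+4\Psi_0/\theta\le450\,\nu\ell^2/\theta.\qquad∎$$

### F. Proof of Theorem 3

We may assume $m>16s$. Form $s$ disjoint groups of $q=\lfloor m/s\rfloor\ge m/(2s)$ indices. Let $z$ have one nonzero entry $\pm r$ in each group, with independent uniform positions and signs. Let $w\sim\mathcal N(0,\frac{\epsilon^2}{4n}I)$, with $z,w,A$ independent. By Markov's inequality, $\|w\|\le\epsilon$ with probability at least $3/4$.

If $s=S_c$, take $(x_\tau,w_\tau)=(z,w)$ for all $\tau$. Otherwise take $(x_t,w_t)=(z,w)$ and let all other frames be zero. Signal Model 1 holds in both cases, and the data are a function of $A$ and $Az+w$. The estimator succeeds with probability at least $9/16$.

Since $\mathbb E\|Az\|^2\le r^2m/q\le2sr^2$, the Gaussian channel capacity bound and Jensen's inequality give
$$I:=I(z;Az+w\mid A)\le\frac n2\log\Big(1+\frac{8sr^2}{\epsilon^2}\Big).$$

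A fixed set can be a successful estimate only if it has at most $3s/2$ elements, at least $s/2$ of which are in the support of $z$. This has probability at most $p_*:=2^{3s/2}q^{-s/2}\le(16s/m)^{s/2}$. Fano's inequality bounds the success probability by $(I+\log2)/\log(1/p_*)$. Therefore $I\ge\frac s4\log\frac m{16s}-\log2$, which gives the claim. ∎

### G. The generative model of [1]

In that model the support size is $S_0$. In each frame, $S_a$ uniformly chosen absent indices enter at magnitude $r$ and then grow to $M=dr$. Also, $S_a$ uniformly chosen indices of magnitude $M$ begin to decrease to zero. Each ramp lasts at most $d$ frames, and $(2d-2)S_a\le S_0$. Items 1 and 2 of Signal Model 1 hold with $S_b=0$.

Let $S_0\le m^{1-c}$ and $L=\lceil2(S_0/S_a)\log\log m\rceil$. An index stays in the support for $L$ further frames with probability at most $(1-S_a/S_0)^{L-2d}=O(\log^{-2}m)$. A given index is added during the next $L$ frames with conditional probability at most $LS_a/(m-S_0)$. Hence
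$$\mathbb E|N_t\cap N_{t+L}|=O\Big(\frac{S_0}{\log^2m}\Big),\qquad\mathbb E|\bar N_t\setminus N_t|\le\frac{(LS_a)^2}{m-S_0}=o(S_0).$$
By Markov's inequality, items 3 and 4 hold on any given window $[t-2L,t]$ with probability $1-o(1)$. The parameters are $S=(1+o(1))S_0$, $S_c=o(S/\log m)$ and $\kappa=O(\log\log m)$.
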